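\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,geometry,hyperref}

\newcommand{\ud}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\eqdef}{\coloneqq}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title[A predictable Karhunen--Lo\`eve theorem]{A Predictable Karhunen--Lo\`eve Theorem: Near-Optimal Orthonormal Bases for Square Integrable Predictable Processes}
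\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Karhunen--Lo\`eve expansion writes a process as an orthogonal series of products $f(t)\xi(\omega)$ with optimal partial sums, but its terms anticipate the future. We ask whether it has a counterpart in the space $\cH^2_T(\R^d)$ of predictable processes, and we show that it does. For every $X\in\cH^2_T(\R^d)$ there is an orthonormal basis of predictable products in which, for all $N$ at once, the $7N$ largest terms of $X$ approximate it at least as well as any sum of $N$ predictable products. The filtration is general, and no regularity is assumed. Some oversampling is necessary: $7$ cannot be replaced by a number below $1/\log2$. We also construct such a basis in which the coefficients of $X$ are bounded by the geometric means of its Karhunen--Lo\`eve singular values. The resulting error bound is optimal, up to absolute constants, for every spectrum. It follows that a process is $S$-compressible in some predictable basis if and only if its singular values are $O(n^{-S})$. The same condition characterizes the processes that NeuralChaos approximates at rate $N^{-(S-1/2)}$ with $N$ heads.
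\end{abstract}

\maketitle

\section{Introduction}
Trading strategies and controls are elements of the Hilbert space $\cH^2_T(\R^d)$ of square-integrable predictable processes. The simplest such elements are products $f(t)\xi(\omega)$, where $\xi$ is known at a deterministic time $\tau$ and $f$ vanishes before $\tau$. A product of this kind represents one decision followed by a deterministic schedule, and we call it an \emph{atom}.

Atoms play two roles in the recent work of Kratsios, Livieri and Schmocker~\cite{KLS}. Their NeuralChaos architecture returns a sum of trainable atoms, one for each head. Its approximation rates are proved for processes that are \emph{compressible}, meaning that their coefficients decay polynomially in a particular orthonormal family of atoms, the chaoslets. This suggests the following question.
\begin{quote}
\emph{How good is the best orthonormal basis of atoms for a given predictable process? Can it compete, at every accuracy, with freely chosen atoms?}
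\end{quote}
Without predictability the answer is the Karhunen--Lo\`eve expansion. It is orthogonal, its $N$th partial sum is the best sum of $N$ products~\cite{Schmidt}, and its coefficients $s_1\ge s_2\ge\cdots$ are read off from the covariance. However, its random factors depend on the whole path, so its partial sums are not admissible strategies. The purpose of this paper is to find a predictable substitute.

\subsection{The state of the art}
For processes that are $S$-compressible in the chaoslets and Malliavin regular, \cite[Theorem 4.1]{KLS} gives the rate $N^{-(S-1/2)}$ of non-linear approximation~\cite{DeVore}, together with bounds on the size of the networks. Compressibility is verified there for random series built from the chaoslets, but no criterion is given for a prescribed process. Moreover, the chaoslets turn out to be incomplete: Brownian motion is orthogonal to all of them (Remark~\ref{rem:chaoslets}).

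A predictable process is a triangular Hilbert--Schmidt operator, and an atom is a triangular operator of rank one. The closest results therefore come from the theory of nest algebras. Ringrose showed that a triangular operator of rank $N$ is a sum of $N$ triangular operators of rank one, and Erdos proved the density of such sums; see~\cite{Erdos}. Power~\cite{Power} expanded every triangular trace-class operator in a series of rank-one terms whose norms add up to almost its trace norm. These terms need not be orthogonal. Arias~\cite{Arias} constructed Schauder bases of nest algebras in the trace class, and Pisier~\cite{Pisier} proved that triangular Schatten classes interpolate as the full classes do. None of these results compares the partial sums of one expansion with the best approximations of a given operator, and we know of no earlier result that does.

A second related subject is online low-rank approximation of matrices. Karnin and Liberty~\cite{KL} reach a squared spectral error of about $s_{k+1}^2+\varepsilon s_1^2$ with $O(k/\varepsilon)$ directions. Relative Frobenius errors are obtained in~\cite{BLVZ,BDM}, at the cost of logarithms of the length and the condition number of the stream. Both quantities are typically infinite in continuous time. These methods produce one approximation for one prescribed accuracy. We borrow the threshold rule of~\cite{KL} in Lemma~\ref{lem:threshold}.

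\subsection{Obstacles}
Three features of the classical proof are lost under predictability. First, best approximations of different lengths are not nested. For Brownian motion the best $N$ decision times are equally spaced, so all of them move when $N$ increases by one. Second, the Gram--Schmidt procedure does not preserve the product form. Third, orthogonality cannot be placed on one of the two factors. Brownian motion has no expansion in atoms with orthogonal time factors, and none with orthogonal random factors (Proposition~\ref{prop:negative}).

\subsection{Our results}
Our first main result, Theorem~\ref{thm:main}, answers the question. For every $X\in\cH^2_T(\R^d)$ there is an orthonormal basis of atoms such that
\[
\big\|X-(\text{its $7N$ largest terms})\big\|\ \le\ \min\big\{\|X-Y\|:\ Y\text{ is a sum of $N$ atoms}\big\}
\]
for every $N$. The comparison is with the best approximation of $X$ itself, and the constant in front of the error is one. The proof replaces Gram--Schmidt by a procedure that enlarges the time factors and the random factors in turn.

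Our second main result, Theorem~\ref{thm:spectral}, gives a basis of atoms in which the ordered coefficients of $X$ satisfy
\[
c_n^*\le(s_1s_2\cdots s_m)^{1/m},\qquad m=\lceil n/7\rceil .
\]
In particular $\sum_n s_n^p\le\sum_n(c_n^*)^p\le7\ee\sum_n s_n^p$ for all $0<p\le2$. For the nests considered here, which include the Volterra nest, this is an orthogonal version of Power's decomposition that extends to $p<1$. It also turns compressibility into a condition on the covariance (Corollary~\ref{cor:compressible}).

Proposition~\ref{prop:negative} shows that the oversampling, the geometric means and the dependence of the basis on $X$ are all unavoidable. Finally, Section~\ref{sec:applications} shows that the basis can be built from NeuralChaos heads, and applies Theorem~\ref{thm:main} to hedging.

\section{Preliminaries}
This section fixes the setting and the quantities to be compared.

\subsection{Notation}
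\indent\emph{Sets and spaces.} We write $\N=\{0,1,\dots\}$, $\N_+=\N\setminus\{0\}$ and $L^2=L^2([0,T])$. Hilbert spaces are real, and $\oplus$, $\ominus$ denote orthogonal sums and differences. Operators carry the operator norm, and $\log$ is the natural logarithm.

\medskip
\emph{Stochastic analysis.} The filtration $(\cF_t)_{0\le t\le T}$ satisfies the usual conditions. We put $H_t\eqdef L^2(\cF_t;\R^d)$ and assume that $H\eqdef H_T$ is separable. The \emph{Brownian case} is that of the augmented filtration of a $D$-dimensional Brownian motion $W$. For $f\in L^2$ and $\xi\in H$, the process $t\mapsto f(t)\xi$ is denoted by $f\otimes\xi$. We identify $\cH^2_T(\R^d)$ with the closed subspace
\[
\cH\eqdef\{X\in L^2([0,T];H):\ X_t\in H_t\text{ for a.e.\ }t\}.
\]
Indeed, on uniform grids $(t_i)$ of mesh $h\to0$, every $X\in\cH$ is the limit of the predictable processes
\begin{equation}\label{eq:delay}
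\sum_{i\ge1}\mathbf 1_{(t_i,t_{i+1}]}\otimes\frac1h\int_{t_{i-1}}^{t_i}X_s\,\ud s .
\end{equation}
Section~\ref{sec:construction} and Theorems~\ref{thm:main} and~\ref{thm:spectral} use only that $(H_t)$ is an increasing, right-continuous family of closed subspaces of a separable Hilbert space.

\medskip
\emph{Singular values.} A process $X$ defines the Hilbert--Schmidt operator
\[
K_X:H\to L^2,\qquad (K_X\xi)(t)\eqdef\langle X_t,\xi\rangle,\qquad K_X^*f=\int_0^Tf(t)X_t\,\ud t .
\]
The \emph{rank} of $X$ and its \emph{singular values} $s_n=s_n(X)$ are those of $K_X$. Thus the $s_n^2$ are the eigenvalues of the kernel $\E[X_s\cdot X_t]$, in non-increasing order. The geometric means
\[
g_n=g_n(X)\eqdef(s_1s_2\cdots s_n)^{1/n}
\]
are also non-increasing. We will use Carleman's inequality: $\sum_n(a_1\cdots a_n)^{1/n}\le\ee\sum_na_n$ whenever $a_n\ge0$.

\subsection{Atoms, predictable bases and compressibility}
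\begin{definition}
An \emph{atom} is a product $f\otimes\xi$ that belongs to $\cH$. A \emph{predictable basis} is a complete orthonormal system of $\cH$ consisting of atoms.
\end{definition}
The \emph{activation time} of a non-zero atom $f\otimes\xi$ is the largest $\tau$ such that $f=0$ a.e.\ on $[0,\tau]$. Right-continuity gives $\xi\in H_\tau$. Conversely, $f\otimes\xi$ is an atom whenever $f$ vanishes on $[0,\tau]$ and $\xi\in H_\tau$. By~\eqref{eq:delay}, the atoms have dense span in $\cH$.

Let $\Sigma_N$ be the set of sums of at most $N$ atoms. For an orthonormal basis $\cB$ of $\cH$, let $c_n^*=c_n^*(X;\cB)$ be the non-increasing rearrangement of $(|\langle X,\phi\rangle|)_{\phi\in\cB}$. We compare the two errors
\[
E_N(X)\eqdef\inf_{Y\in\Sigma_N}\|X-Y\|,\qquad
\sigma_N(X;\cB)\eqdef\Big(\sum_{n>N}(c_n^*)^2\Big)^{1/2}.
\]
Elements of $\Sigma_N$ have rank at most $N$. Schmidt's theorem on best approximation by operators of given rank therefore gives, for every predictable basis,
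\begin{equation}\label{eq:chain}
\sum_{n>N}s_n(X)^2\ \le\ E_N(X)^2\ \le\ \sigma_N(X;\cB)^2,\qquad N\in\N .
\end{equation}
The next definition is \cite[Definition 2.1]{KLS}, with the basis allowed to vary.

\begin{definition}
Let $S>\frac12$. A process $X$ is \emph{$S$-compressible in $\cB$} if $c_n^*(X;\cB)=O(n^{-S})$.
\end{definition}
A non-increasing sequence $a_n\ge0$ satisfies $Na_{2N}^2\le\sum_{n>N}a_n^2$. Hence, for $S>\frac12$,
\begin{equation}\label{eq:tail}
a_n=O(n^{-S})\quad\Longleftrightarrow\quad\sum_{n>N}a_n^2=O(N^{1-2S}).
\end{equation}

\begin{remark}[The chaoslets are not complete]\label{rem:chaoslets}
Apart from a constant, each member of the orthonormal family in \cite[Eq.~(7)]{KLS} is an atom $\psi\otimes\xi$, where $\psi$ is a Haar wavelet supported in an interval $[a,b]$ and $\xi\in L^2(\cF_a)$. Every square-integrable martingale $M$ satisfies
\[
\langle M,\psi\otimes\xi\rangle=\E[M_a\xi]\int_a^b\psi(t)\,\ud t=0 .
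\]
So all centred martingales are orthogonal to the family, and it is not a basis of $\cH$. The density of NeuralChaos asserted in~\cite{KLS} is nevertheless true; it follows from Corollary~\ref{cor:neural}.
\end{remark}

\section{The alternating construction}\label{sec:construction}
This section describes the orthogonalization procedure behind both main theorems. For finite-dimensional subspaces $F\subseteq L^2$ and $V\subseteq H$, set
\[
\cL(F,V)\eqdef\cH\cap(F\otimes V).
\]
If $F$ or $V$ is a line, then every element of $\cL(F,V)$ is an atom. In general, $\cL(F,V)$ splits into spaces of this kind in two different ways.

\begin{lemma}[Two splittings]\label{lem:split}
Let $F\subseteq L^2$ and $V\subseteq H$ be finite-dimensional.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $V$ has an orthonormal basis $(v_b)$, not depending on $F$, such that $\cL(F,V)=\bigoplus_b\cL(F,\R v_b)$.
\item $F$ has an orthonormal basis $(u_a)$, not depending on $V$, such that $\cL(F,V)=\bigoplus_a\cL(\R u_a,V)$.
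\end{enumerate}
Moreover, $\Sigma_N$ is the set of all $Y\in\cH$ of rank at most $N$, and the infimum defining $E_N(X)$ is attained.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:construction}. The description of $\Sigma_N$ is Ringrose's theorem.
\end{proof}

The input of the construction is a sequence of finite sets of atoms $\cA_1,\cA_2,\dots$. Let $F_l$ be the span of the time factors, and $V_l$ the span of the random factors, of the non-zero atoms in $\cA_1\cup\dots\cup\cA_l$. With $V_0\eqdef\{0\}$, we form the chain
\begin{equation}\label{eq:alternate}
\{0\}=\cL(F_1,V_0)\subseteq\cL(F_1,V_2)\subseteq\cL(F_3,V_2)\subseteq\cL(F_3,V_4)\subseteq\cdots .
\end{equation}
One argument stays fixed at each step, and we split the increment along that argument.

\begin{proposition}[Orthogonalization of atoms]\label{prop:GS}
Let $X^1,X^2,\ldots\in\cH$. For $l\in\N_+$, let $\cA_l$ be a set of at most $3^l$ atoms, and assume that $\bigcup_l\cA_l$ has dense span in $\cH$. Then there are a predictable basis $\cB$ and finite sets $\cB_1\subseteq\cB_2\subseteq\dots\subseteq\cB$ such that, for all $k,l\in\N_+$:
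\begin{enumerate}[label=\textup{(\alph*)}]
\item $\cA_l\subseteq\spn\cB_l$;
\item $\langle X^k,\phi\rangle\ne0$ for fewer than $\frac94k\,3^l$ elements $\phi\in\cB_l$;
\item each element of $\cB_l$ has the form $f\otimes\xi$ with $f\in F_{l+1}$ and $\xi\in V_{l+1}$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:construction}.
\end{proof}

\subsection{Discussion of the construction}
The set $\cB_l$ may have order $9^l$ elements, while $X^1$ uses only order $3^l$ of them. The reason is that the $l$th increment of~\eqref{eq:alternate} is an orthogonal sum of $O(3^l)$ linear spaces that consist entirely of atoms. In each of these spaces we may rotate the basis freely, and so align one basis vector with $X^1$.

The total order of time enters through Lemma~\ref{lem:split}. Letting the sizes grow geometrically is a standard way to make unrelated optimal solutions nested; cf.~\cite{CKNY}. A growth ratio $q$ leads here to the oversampling factor $q^3/(q-1)^2$, which takes its minimum $27/4$ at $q=3$.

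\section{Main Results}
We first state the positive results and then the obstructions to improving them.

\subsection{Near-optimal predictable expansions}
\begin{theorem}[Predictable Karhunen--Lo\`eve theorem]\label{thm:main}
For every $X\in\cH^2_T(\R^d)$ there is a predictable basis $\cB$ such that
\begin{equation}\label{eq:main}
\sigma_{7N}(X;\cB)\le E_N(X)\qquad\text{for all }N\in\N_+ .
\end{equation}
Moreover, for every sequence $(X^k)_{k\ge1}$ in $\cH^2_T(\R^d)$ there is a single predictable basis $\cB$ such that $\sigma_{14k^3N}(X^k;\cB)\le E_N(X^k)$ for all $k,N\in\N_+$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

By~\eqref{eq:chain}, the basis in~\eqref{eq:main} is as good as every other predictable basis, up to the factor $7$ in the number of terms. The next theorem expresses the attainable decay in terms of the covariance.

\begin{theorem}[Coefficients and geometric means]\label{thm:spectral}
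For every $X\in\cH^2_T(\R^d)$ there is a predictable basis $\cB$ such that
\begin{equation}\label{eq:coeff}
c_n^*(X;\cB)\le g_{\lceil n/7\rceil}(X)\qquad\text{for all }n\in\N_+ .
\end{equation}
In this basis, for all $N\in\N$ and $0<p\le2$,
\begin{equation}\label{eq:lp}
\sigma_{7N}(X;\cB)^2\le7\sum_{n>N}g_n^2,
\qquad
\sum_{n\ge1}s_n^p\le\sum_{n\ge1}(c_n^*)^p\le7\ee\sum_{n\ge1}s_n^p .
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

In the Brownian case, let $J_k$ be the projection onto the $k$th Wiener chaos, applied at each time. We call a predictable basis \emph{graded} if each of its elements lies in a single chaos, as the chaoslets do.

\begin{corollary}[Characterization of compressibility]\label{cor:compressible}
For $X\in\cH^2_T(\R^d)$ and $S>\frac12$, the following are equivalent:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $s_n(X)=O(n^{-S})$;
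\item $X$ is $S$-compressible in some predictable basis;
\item $E_N(X)=O(N^{-(S-1/2)})$.
\end{enumerate}
In the Brownian case, $X$ is $S$-compressible in some graded predictable basis if and only if the non-increasing rearrangement $(\bar s_r)$ of the family $(s_n(J_kX))_{n\ge1,k\ge0}$ is $O(r^{-S})$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Condition (i) does not involve the filtration. Thus predictability never changes a polynomial rate of approximation. As an example, suppose that $t\mapsto X_t\in H$ is $\beta$-H\"older. Freezing $X$ on a uniform grid gives $E_N(X)=O(N^{-\beta})$, so $X$ is $(\beta+\frac12)$-compressible in some predictable basis. This applies with $\beta=\frac12$ to square-integrable solutions of SDEs with coefficients of linear growth. The exponent $1$ is optimal for one-dimensional Brownian motion, whose singular values are $T/(\pi(n-\frac12))$.

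\subsection{Obstructions in $\cH^2_T(\R^d)$}
Our theorems differ from the classical one in four ways. Each difference is necessary.

\begin{proposition}\label{prop:negative}
Consider the Brownian case with $d=D=1$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item \textbf{\emph{Orthogonality must be mixed.}} $W$ has no expansion $\sum_nf_n\otimes\xi_n$ in non-zero atoms with pairwise orthogonal $f_n$, and none with pairwise orthogonal $\xi_n$.
\item \textbf{\emph{Oversampling is necessary.}} Let $1\le C<1/\log2$, $\Lambda\ge1$ and $N_0\in\N_+$. For all large $\kappa$, the process $X_t=\int_0^t\ee^{\kappa(t-s)}\ud W_s$ has the following property. For every sequence of atoms $(\phi_j)$, orthogonal or not, there is $N\ge N_0$ with
\[
\dist\big(X,\spn\{\phi_j:j\le CN\}\big)>\Lambda\,E_N(X).
\]
\item \textbf{\emph{Geometric means are necessary.}} For every non-increasing, non-negative $s\in\ell^2$ and every $N\in\N_+$, there is a Gaussian process $X\in\cH$ with singular values $s$ and
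\[
E_N(X)^2\ge\frac1{2\ee}\sum_{n>2N}g_n^2 .
\]
\item \textbf{\emph{The basis must depend on the process.}} For every orthonormal basis of $\cH$, some atom is not $S$-compressible in it for any $S>\frac12$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:negative}.
\end{proof}

Part (ii) applies in particular to the elements of a predictable basis, ordered by the size of the coefficients of $X$. Part (iii) matches the first bound in~\eqref{eq:lp}. Together they determine the worst value of $E_N$ for every prescribed spectrum, up to absolute constants in the error and in $N$.

\section{Implications for NeuralChaos and mathematical finance}\label{sec:applications}
Throughout this section we are in the Brownian case.

\subsection{Orthonormal bases of NeuralChaos heads}
A NeuralChaos process \cite[Section 3]{KLS} on a grid $0=t_0<\dots<t_M=T$ has the form
\begin{equation}\label{eq:NC}
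t\longmapsto\sum_{m=1}^Mf_m(t)\,\varsigma\Big(\frac{t-t_{m-1}}{\lambda}\Big)\,\varphi_m(Z_m).
\end{equation}
Here $f_m$ and the \emph{heads} $\varphi_m$ are ReLU networks, and $0<\lambda<T$. The continuous mask $\varsigma$ equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. The vector $Z_m=(\sum_jA^{(k)}_{mj}W_{t_{j-1}})_k$ is produced by finitely many lower-triangular matrices $A^{(k)}$. We call a head \emph{active} if it is not the zero network. A process~\eqref{eq:NC} with $N$ active heads belongs to $\Sigma_N$.

\begin{corollary}\label{cor:neural}
Let $X\in\cH^2_T(\R^d)$, and let $(\varepsilon_N)$ be positive numbers. There is a predictable basis $\cB$ such that
\[
\sigma_{7N}(X;\cB)\le E_N(X)+\varepsilon_N\qquad\text{for all }N\in\N_+,
\]
and every linear combination of $n$ elements of $\cB$ is a NeuralChaos process with at most $n$ active heads. In particular, for $S>\frac12$, NeuralChaos approximates $X$ with error $O(N^{-(S-1/2)})$ using at most $N$ active heads if and only if $s_n(X)=O(n^{-S})$.
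\end{corollary}
\begin{proof}
See Appendix~\ref{app:neural}.
\end{proof}

Thus a model can be grown by appending mutually orthogonal terms, without changing the earlier ones, and remain competitive with fully optimized models having one seventh as many heads. The corollary counts heads only. Unlike \cite[Theorem 4.1]{KLS}, it does not bound their size or the number of Brownian samples. The spectrum cannot control these, since a process of rank one may have an arbitrarily complicated random factor.

\subsection{Hedging with uncorrelated one-decision strategies}
Let $d=D=1$, and let $P_t=P_0\exp(\nu W_t-\nu^2t/2)$, with $P_0,\nu>0$, be a discounted Black--Scholes price. A square-integrable claim can be written as $G=\E[G]+\int_0^T\alpha^\star_t\,\ud P_t$. Define
\[
\frac{\ud\mathbb Q}{\ud\mathbb P}\eqdef\exp(2\nu W_T-2\nu^2T),\qquad \rho(t)\eqdef\nu P_0\ee^{\nu^2t/2}.
\]
The It\^o isometry gives, for every strategy $\alpha$ with square-integrable martingale gains,
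\[
\E\Big[\Big(\int_0^T\alpha_t\,\ud P_t\Big)^2\Big]=\E_{\mathbb Q}\Big[\int_0^T|\rho(t)\alpha_t|^2\,\ud t\Big].
\]
Multiplication by $\rho$ or $1/\rho$ preserves atoms. Theorem~\ref{thm:main}, applied to $\rho\alpha^\star$ under $\mathbb Q$, therefore yields
\[
G=\E[G]+\sum_{n\ge1}\xi_n\int_{\tau_n}^Tf_n(t)\,\ud P_t ,
\]
where $\xi_n$ is $\cF_{\tau_n}$-measurable, $\tau_n$ and $f_n$ are deterministic, and the summands are pairwise uncorrelated. For every $N$, the first $7N$ summands leave a residual variance no larger than that of the best hedge made of $N$ such strategies.

\section{Conclusion}
Every square-integrable predictable process has an orthogonal expansion in predictable products that is optimal at all accuracies, up to a fixed factor in the number of terms. Its polynomial rate is that of the Karhunen--Lo\`eve expansion.

We have not determined the smallest admissible oversampling factor. Our proofs place it between $1/\log2$ and $27/4$. Also, Theorem~\ref{thm:main} starts from minimizers of non-convex problems and provides no algorithm for finding them. The approximations behind Theorem~\ref{thm:spectral}, in contrast, come from an explicit sequence of eigenvalue problems.

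\appendix
\section{Proofs of the results in Section~\ref{sec:construction}}\label{app:construction}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
In both splittings the summands are mutually orthogonal subspaces of $\cL(F,V)$. We only need to show that they span it.

(i) The spaces $V\cap H_t$, $t\in[0,T]$, form a finite chain. Choose an orthonormal basis $(v_b)$ of $V$ that contains a basis of each of them. Let $Y\in\cL(F,V)$. Then
\[
Y=\sum_b(K_Yv_b)\otimes v_b,\qquad K_Yv_b\in F .
\]
For a.e.\ $t$ we have $Y_t\in V\cap H_t$, so $\langle Y_t,v_b\rangle=0$ unless $v_b\in H_t$. Hence each term of the sum belongs to $\cH$, and therefore to $\cL(F,\R v_b)$.

(ii) The spaces $F^\tau\eqdef\{f\in F:f=0\text{ a.e.\ on }[0,\tau]\}$ also form a finite chain. Choose an orthonormal basis $(u_a)$ of $F$ that contains a basis of each of them. By (i), $\cL(F,V)$ is spanned by atoms $f\otimes\xi$ with $f\in F^\tau$ and $\xi\in V\cap H_\tau$, where $\tau$ is the activation time. Such an $f$ is a combination of those $u_a$ that lie in $F^\tau$. For each of these, $u_a\otimes\xi\in\cL(\R u_a,V)$.

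If $Y\in\cH$ has rank at most $N$, apply (i) with $F$ and $V$ the ranges of $K_Y$ and $K_Y^*$. This gives $Y\in\Sigma_N$, and the converse is clear. The rank condition says that all determinants $\det(\langle Y,f_i\otimes\xi_j\rangle)_{i,j\le N+1}$ vanish, where $f_i\in L^2$ and $\xi_j\in H$. It is preserved under weak limits, so $\Sigma_N$ is weakly closed. A minimizing sequence for $E_N(X)$ is bounded, and any weak subsequential limit is a minimizer.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:GS}]
Both $F_l$ and $V_l$ have dimension at most $d_l\eqdef3+\dots+3^l<\frac32\,3^l$. Denote the members of~\eqref{eq:alternate} by
\[
\cL_l\eqdef\begin{cases}\cL(F_l,V_{l+1}),&l\text{ odd},\\ \cL(F_{l+1},V_l),&l\text{ even},\end{cases}\qquad l\in\N .
\]
These finite-dimensional spaces increase, $\cL_0=\{0\}$, and $\cA_l\subseteq\cL(F_l,V_l)\subseteq\cL_l$. By the density assumption,
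\begin{equation}\label{eq:sum}
\cH=\bigoplus_{l\ge1}(\cL_l\ominus\cL_{l-1}).
\end{equation}

Let $l$ be odd, so that $\cL_{l-1}=\cL(F_l,V_{l-1})$. Lemma~\ref{lem:split}(ii) splits $\cL_{l-1}$ and $\cL_l$ along the \emph{same} basis $(u_a)$ of $F_l$. Hence
\[
\cL_l\ominus\cL_{l-1}=\bigoplus_a\big(\cL(\R u_a,V_{l+1})\ominus\cL(\R u_a,V_{l-1})\big).
\]
Let $l\ge2$ be even, so that $\cL_{l-1}=\cL(F_{l-1},V_l)$. Lemma~\ref{lem:split}(i) gives a basis $(v_b)$ of $V_l$ with
\[
\cL_l\ominus\cL_{l-1}=\bigoplus_b\big(\cL(F_{l+1},\R v_b)\ominus\cL(F_{l-1},\R v_b)\big).
\]
In both cases there are at most $d_l$ summands, and every element of a summand is an atom of the form required in (c).

In each summand, apply the Gram--Schmidt procedure to the orthogonal projections of $X^1,X^2,\dots$, discarding dependent vectors. Complete the result to an orthonormal basis of that summand. Then $X^k$ has at most $k$ non-zero coefficients in it.

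Let $\cB_l$ be the union of the bases obtained at steps $1,\dots,l$. It is an orthonormal basis of $\cL_l$, which proves (a) and (c). By~\eqref{eq:sum}, $\cB\eqdef\bigcup_l\cB_l$ is a predictable basis. The number of non-zero coefficients of $X^k$ in $\cB_l$ is at most $k(d_1+\dots+d_l)<\frac94k\,3^l$, which proves (b).
\end{proof}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:spectral} and Corollary~\ref{cor:compressible}}\label{app:main}
Step 1 transfers approximation bounds to the basis of Proposition~\ref{prop:GS}. Step 2 applies this to best approximations. Step 3 constructs predictable approximations in operator norm, and Step 4 deduces the spectral results. Throughout, $(\psi_l)_{l\ge1}$ is a fixed sequence of atoms with dense span in $\cH$. It exists by~\eqref{eq:delay} and separability.

\subsection{Step 1 -- From approximations to coefficients}
\begin{lemma}\label{lem:transfer}
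In the setting of Proposition~\ref{prop:GS}, let $R\in\spn\cA_l$ and let $n\ge\frac94k\,3^l$ be an integer. Then
\[
\sigma_n(X^k;\cB)\le\|X^k-R\|,\qquad c^*_{n+1}(X^k;\cB)\le\|K_{X^k-R}\| .
\]
\end{lemma}
\begin{proof}
By (b), at most $n$ non-zero coefficients of $X^k$ belong to $\cB_l$. Let $\phi=f\otimes\xi\in\cB\setminus\cB_l$, with $f$ and $\xi$ of norm one. By (a), $\phi$ is orthogonal to $R$, so
\[
\langle X^k,\phi\rangle=\langle X^k-R,\phi\rangle=\langle K_{X^k-R}\,\xi,f\rangle .
\]
The first equality and Bessel's inequality give the first bound. The second equality gives the second.
\end{proof}

\subsection{Step 2 -- Best approximations}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:split}, there is a best approximation $R_l$ of $X$ in $\Sigma_{3^l-1}$. Let $\cA_l$ consist of its atoms and of $\psi_l$, and apply Proposition~\ref{prop:GS} with $X^1=X$. Given $N\ge1$, choose $l$ with $3^{l-1}\le N\le3^l-1$. Then $\frac94\,3^l\le\frac{27}4N\le7N$, and Lemma~\ref{lem:transfer} gives
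\[
\sigma_{7N}(X;\cB)\le\|X-R_l\|=E_{3^l-1}(X)\le E_N(X).
\]

For a sequence $(X^k)$, put $r_{l,k}\eqdef\lfloor3^l/(k(k+1))\rfloor$. Only finitely many $r_{l,k}$ are non-zero for each $l$, and $\sum_k1/(k(k+1))=1$. Hence $\sum_kr_{l,k}\le3^l-1$. Let $\cA_l$ consist of $\psi_l$ and, for every $k$, the atoms of a best approximation of $X^k$ in $\Sigma_{r_{l,k}}$. Given $k$ and $N$, take the least $l$ with $3^l\ge k(k+1)N$. Then $r_{l,k}\ge N$ and
\[
\tfrac94k\,3^l<\tfrac{27}4k^2(k+1)N\le14k^3N .
\]
Lemma~\ref{lem:transfer} completes the proof.
\end{proof}

\subsection{Step 3 -- Approximation in operator norm}
The construction below is a continuous-time form of the threshold rule of Karnin and Liberty~\cite{KL}. We bound the number of steps by the determinant of a triangular matrix, a device familiar from the analysis of greedy algorithms~\cite{DPW}.

\begin{lemma}\label{lem:threshold}
For every $X\in\cH$ and $N\in\N$ there is $R\in\Sigma_N$ with $\|K_{X-R}\|\le g_{N+1}(X)$.
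\end{lemma}
\begin{proof}
Put $\gamma\eqdef g_{N+1}$ and $K\eqdef K_X$. If $\gamma=0$, then $X$ has rank at most $N$, and we take $R=X$. Assume $\gamma>0$, and let $Q_t$ be multiplication by $\mathbf 1_{[0,t]}$ on $L^2$.

We construct times $t_1\le t_2\le\cdots$, orthonormal vectors $\xi_i\in H_{t_i}$ and orthonormal functions $u_i$ such that
\begin{equation}\label{eq:inv}
Q_{t_i}K\xi_i=\gamma u_i,\qquad K^*u_i\in\gamma\xi_i+\spn\{\xi_j:j<i\}.
\end{equation}
Let $\Pi_i$ be the orthogonal projection onto $\spn\{\xi_1,\dots,\xi_i\}$, with $\Pi_0=0$, and put $K_i\eqdef K(I-\Pi_i)$. The second relation in~\eqref{eq:inv} implies that $K_i^*u_j=0$ for $j\le i$. In other words,
\begin{equation}\label{eq:perp}
u_1,\dots,u_i\text{ are orthogonal to the range of }K_i .
\end{equation}

Suppose that $i-1$ steps have been made. If $\|K_{i-1}\|\le\gamma$, we stop. Otherwise consider $t\mapsto\|Q_tK_{i-1}\|$. This function vanishes at $0$ and is non-decreasing. It is continuous, because $\|(Q_t-Q_s)K\|^2\le\int_s^t\|X_r\|^2\ud r$. Let $t_i$ be the largest time at which it equals $\gamma$. For $i\ge2$ we have $\|Q_{t_{i-1}}K_{i-1}\|\le\|Q_{t_{i-1}}K_{i-2}\|=\gamma$, so $t_i\ge t_{i-1}$.

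Let $(u_i,\xi_i)$ be a leading pair of unit singular vectors of the compact operator $Q_{t_i}K_{i-1}$. Then $u_i=Q_{t_i}u_i$ and
\[
\gamma u_i=Q_{t_i}K_{i-1}\xi_i,\qquad
\gamma\xi_i=(I-\Pi_{i-1})K^*u_i=(I-\Pi_{i-1})\int_0^{t_i}u_i(s)X_s\,\ud s .
\]
Thus $\xi_i$ lies in $H_{t_i}$ and is orthogonal to its predecessors, and~\eqref{eq:inv} holds. For $j<i$ we have $Q_{t_i}u_j=u_j$. Hence $\gamma\langle u_i,u_j\rangle=\langle K_{i-1}\xi_i,u_j\rangle=0$ by~\eqref{eq:perp}. This completes the step.

We claim that the construction stops after $m\le N$ steps. Otherwise $\|K_N\|>\gamma$. In that case, let $(u_{N+1},\xi_{N+1})$ denote a leading singular pair of $K_N$ itself. Both families remain orthonormal, by~\eqref{eq:perp} and the definition of $K_N$. By~\eqref{eq:inv}, the matrix $(\langle K\xi_j,u_i\rangle)_{i,j\le N+1}$ is lower triangular, with diagonal $\gamma,\dots,\gamma,\|K_N\|$. It is a compression of $K$, so its singular values are at most $s_1,\dots,s_{N+1}$. Taking determinants gives
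\[
\gamma^N\|K_N\|\le s_1\cdots s_{N+1}=\gamma^{N+1},
\]
a contradiction.

Now set $R\eqdef\sum_{i\le m}\big((I-Q_{t_i})K\xi_i\big)\otimes\xi_i\in\Sigma_N$. By~\eqref{eq:inv},
\[
K_{X-R}\,\xi=K_m\xi+\gamma\sum_{i\le m}\langle\xi,\xi_i\rangle u_i,\qquad\xi\in H .
\]
The two terms are orthogonal by~\eqref{eq:perp}, and $\|K_m\|\le\gamma$. Therefore
\[
\|K_{X-R}\,\xi\|^2\le\gamma^2\|(I-\Pi_m)\xi\|^2+\gamma^2\|\Pi_m\xi\|^2=\gamma^2\|\xi\|^2 .\qedhere
\]
\end{proof}

\subsection{Step 4 -- The spectral bounds}
\begin{proof}[Proof of Theorem~\ref{thm:spectral}]
Lemma~\ref{lem:threshold} gives $R_l\in\Sigma_{3^l-1}$ with $\|K_{X-R_l}\|\le g_{3^l}$. Let $\cA_l$ consist of its atoms and of $\psi_l$, and apply Proposition~\ref{prop:GS} with $X^1=X$. For $3^{l-1}\le N\le3^l-1$, Lemma~\ref{lem:transfer} gives
\[
c^*_{7N+1}\le g_{3^l}\le g_{N+1}.
\]
Also $c_1^*\le\|K_X\|=g_1$, because the basis consists of products. This proves~\eqref{eq:coeff}. The two upper bounds in~\eqref{eq:lp} follow by summation and by Carleman's inequality.

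The lower bound in~\eqref{eq:lp} is an equality for $p=2$. For $p<2$, note that a non-increasing, non-negative $a\in\ell^2$ satisfies
\[
\sum_n\min\{a_n^2,\eta\}=\min_{N\in\N}\Big(N\eta+\sum_{n>N}a_n^2\Big),\qquad\eta>0 .
\]
So~\eqref{eq:chain} gives $\sum_n\min\{s_n^2,\eta\}\le\sum_n\min\{(c_n^*)^2,\eta\}$. We integrate this against $\eta^{p/2-2}\,\ud\eta$ on $(0,\infty)$. The integral of $\min\{a^2,\eta\}$ is $|a|^p$ times a finite positive constant depending only on $p$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:compressible}]
If $s_n\le Bn^{-S}$, then $g_n\le B(n!)^{-S/n}\le B(\ee/n)^S$. Thus (i) implies (ii) by Theorem~\ref{thm:spectral}. The implications from (ii) to (iii) and from (iii) to (i) follow from~\eqref{eq:chain} and~\eqref{eq:tail}.

In the Brownian case, $J_k$ commutes with conditioning on $\cF_t$. Hence $\cH=\bigoplus_kJ_k\cH$, and $J_k\cH$ is the space associated with the family $(J_kH_t)_t$. A sum of $N$ terms of a graded basis $\cB$ has $N_k$ terms in the $k$th chaos, where $\sum_kN_k=N$. Applying~\eqref{eq:chain} in each chaos gives $\sigma_N(X;\cB)^2\ge\sum_{r>N}\bar s_r^{\,2}$. With~\eqref{eq:tail}, this proves necessity.

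Conversely, assume $\bar s_r\le Br^{-S}$. Apply Theorem~\ref{thm:spectral} to each $J_kX$ in $J_k\cH$, and take the union of the resulting bases. For any process and any $\eta>0$, the inequality $g_n>\ee\eta$ implies $n<\sum_j\log_+(s_j/\eta)$. So the number of coefficients of $X$ with modulus above $\ee\eta$ is at most
\[
7\sum_{r\ge1}\log_+(\bar s_r/\eta)\le7\int_0^\infty\log_+(Br^{-S}/\eta)\,\ud r=7S\,(B/\eta)^{1/S}.
\]
This bound for all $\eta>0$ is $S$-compressibility.
\end{proof}

\section{Proof of Proposition~\ref{prop:negative}}\label{app:negative}
\noindent\textbf{Proof of (i).}
Let $\tau_n$ be the activation times. If the $\xi_n$ are orthogonal, we may normalize them, and then $f_n(t)=\E[W_t\xi_n]$. This function is continuous, vanishes on $[0,\tau_n]$, and is constant on $[\tau_n,T]$ by the martingale property. Hence $f_n=0$, a contradiction.

If the $f_n$ are orthogonal, we normalize them instead, and obtain
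\[
\xi_n=\int_0^Tf_n(t)W_t\,\ud t=\int_0^T\Big(\int_s^Tf_n(t)\,\ud t\Big)\ud W_s .
\]
Since $\xi_n\in H_{\tau_n}$, the inner integral vanishes for $s\ge\tau_n$. So $f_n$ vanishes after $\tau_n$ as well as before it, again a contradiction.

\medskip
\noindent\textbf{Proof of (ii).}
For $0\le a\le a+h\le T$, the It\^o isometry gives
\[
\int_a^{a+h}\E\big[|X_t-\E[X_t|\cF_a]|^2\big]\ud t=w_\kappa(h)\eqdef\int_0^h\!\int_0^r\ee^{2\kappa u}\,\ud u\,\ud r .
\]
The function $w_\kappa$ is increasing, and $(2\kappa)^{-1}\log w_\kappa(h)\to h$ as $\kappa\to\infty$ for each $h>0$. Put $t_i=iT/(N+1)$. The sum of $N$ atoms
\[
\sum_{i=1}^N\mathbf 1_{\{t>t_i\}}\,\ee^{\kappa t}\int_{t_{i-1}}^{t_i}\ee^{-\kappa s}\,\ud W_s
\]
equals $\E[X_t|\cF_{t_i}]$ on $(t_i,t_{i+1}]$ for $0\le i\le N$. Therefore
\begin{equation}\label{eq:OUupper}
E_N(X)^2\le(N+1)\,w_\kappa\big(T/(N+1)\big).
\end{equation}

Now fix the atoms $(\phi_j)$, and assign the activation time $0$ to any that vanish. The first $m$ activation times divide $[0,T]$ into $m+1$ gaps, possibly of length zero. Let $h_m$ be the largest length. On a gap with left endpoint $a$, every combination of $\phi_1,\dots,\phi_m$ takes its values in $H_a$. Hence
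\begin{equation}\label{eq:OUlower}
\dist\big(X,\spn\{\phi_j:j\le m\}\big)^2\ge w_\kappa(h_m).
\end{equation}

We bound $h_m$ by the argument of de Bruijn and Erd\H{o}s~\cite{dBE}. Fix $C'\in(C,1/\log2)$, and an integer $n\ge CN_0$ with $\sum_{m=n}^{2n}1/m\le1/C'$. Let $\ell_0\ge\dots\ge\ell_n$ be the lengths of the gaps left by the first $n$ times. After $j\le n$ further times, one of the $j+1$ longest of these gaps is still undivided, so $h_{n+j}\ge\ell_j$. Thus $\sum_{m=n}^{2n}h_m\ge T$, and some $m\in\{n,\dots,2n\}$ satisfies $h_m\ge C'T/m$.

Put $N\eqdef\lfloor m/C\rfloor$. Then $N\ge N_0$, $CN\le m$, and $T/(N+1)\le CT/m$. By~\eqref{eq:OUupper} and~\eqref{eq:OUlower}, it suffices to have
\[
w_\kappa(C'T/m)>\Lambda^2(m+1)\,w_\kappa(CT/m).
\]
For large $\kappa$ this holds for all $m\in\{n,\dots,2n\}$. Since $n$ does not depend on the atoms, the claim follows.

\medskip
\noindent\textbf{Proof of (iii).}
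We use the following real form~\cite{JHL} of a special case of Horn's theorem~\cite{Horn}. For $s_1\ge\dots\ge s_M>0$, there is a real lower-triangular $M\times M$ matrix with these singular values and with all diagonal entries equal to $(s_1\cdots s_M)^{1/M}$.

If $s_{2N}>0$, let $A$ be the direct sum of such a matrix, with $M=2N$, and of $\operatorname{diag}(s_{2N+1},s_{2N+2},\dots)$. If $s_{2N}=0$, let $A=\operatorname{diag}(s)$. Choose $0<a_1<b_1<a_2<b_2<\dots<T$. Let $\zeta_j\eqdef(W_{b_j}-W_{a_j})/\sqrt{b_j-a_j}$, and let $\chi_i$ be the $L^2$-normalized indicator of $(b_i,a_{i+1})$. Then
\[
X\eqdef\sum_{j\le i}A_{ij}\,\chi_i\otimes\zeta_j
\]
is Gaussian and predictable, and its singular values are $s$. If $s_{2N}=0$, the asserted lower bound is zero. Assume from now on that $s_{2N}>0$.

Let $Y\in\Sigma_N$ and $B_{ij}\eqdef\langle Y,\chi_i\otimes\zeta_j\rangle$. For $j>i$, the variable $\zeta_j$ is orthogonal to $H_{a_{i+1}}$, so $B_{ij}=0$. Thus $B$ is triangular and has rank at most $N$. It therefore has at most $N$ non-zero diagonal entries. The diagonal of $A$ is non-increasing, so Bessel's inequality gives
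\[
\|X-Y\|^2\ge\sum_i(A_{ii}-B_{ii})^2\ge Ng_{2N}^2+\sum_{i>2N}s_i^2\ge\frac12\sum_iA_{ii}^2 .
\]
For $n\ge2N$, the geometric mean of $A_{11},\dots,A_{nn}$ is $g_n$. Carleman's inequality gives $\sum_{n>2N}g_n^2\le\ee\sum_iA_{ii}^2$, which proves (iii).

\medskip
\noindent\textbf{Proof of (iv).}
The deterministic processes form a closed, infinite-dimensional subspace $G$ of $\cH$ consisting of atoms. Let $c(Y)$ be the coefficient sequence of $Y$ in the given basis. Suppose that each $Y\in G$ is $S$-compressible for some $S>\frac12$. Then $c(Y)\in\ell^p$ for some $p<2$, so $G$ is the union of the sets
\[
\{Y\in G:\ \|c(Y)\|_{\ell^{2-1/m}}\le m\},\qquad m\in\N_+ .
\]
These sets are closed, convex and symmetric. By Baire's theorem, one of them contains a ball around $0$. Since $\|Y\|=\|c(Y)\|_{\ell^2}$, the map $c$ then embeds $G$ isomorphically in some $\ell^p$ with $1\le p<2$. This contradicts Pitt's theorem~\cite{Pitt} that every bounded operator from $\ell^2$ to such an $\ell^p$ is compact.\qed

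\section{Proof of Corollary~\ref{cor:neural}}\label{app:neural}
Let $\mathsf F$ be the set of continuous piecewise affine functions on $[0,T]$ that vanish near $0$ and whose finitely many interior breakpoints are irrational multiples of $T$. Let $\mathsf V$ be the set of $\R^d$-valued ReLU networks evaluated at finitely many $W_s$, where the times $s\in(0,T]$ are rational multiples of $T$. Both sets are vector spaces. Call an atom \emph{neural} if it has the form $f\otimes\xi$ with $f\in\mathsf F$ and $\xi\in\mathsf V$.

\emph{Every atom is a limit of neural atoms.} Let $f\otimes\xi$ have activation time $\tau$. The function $f$ is an $L^2$-limit of elements of $\mathsf F$ that vanish on $[0,\tau]$. By martingale convergence, $\xi$ is a limit of square-integrable functions of finitely many samples $W_s$, with $s\le\tau$ and $s/T$ rational. Such a function is in turn an $L^2$-limit of compactly supported, continuous, piecewise affine functions of the same samples. Every continuous piecewise affine function with finitely many pieces is a ReLU network~\cite{ABMM}.

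\emph{A sum of $n$ non-zero neural atoms $f_i\otimes\xi_i$ has the form~\eqref{eq:NC} with $n$ active heads.} The activation time $\tau_i$ is a breakpoint of $f_i$, so it is not a sampling time. Write $\xi_i=\varphi_i(U_i,U_i')$, where $U_i$ collects the distinct samples before $\tau_i$ and $U_i'$ those after it. Conditionally on $\cF_{\tau_i}$, the vector $U_i'$ has full support and $\xi_i$ is constant. By continuity of $\varphi_i$, we get $\xi_i=\varphi_i(U_i,0)$ almost surely.

Choose distinct times $\theta_i\in(0,\tau_i)$, with $\theta_i$ later than all sampling times in $U_i$, and put $\lambda\eqdef\min_i(\tau_i-\theta_i)$. Then $f_i(t)\,\varsigma((t-\theta_i)/\lambda)=f_i(t)$ for all $t$. Take a grid containing the $\theta_i$ and all sampling times, and use the $M$ matrices $A^{(k)}_{mj}=\mathbf 1_{\{j=k\le m\}}$. The vector $Z_m$ then lists $W_{t_0},\dots,W_{t_{m-1}}$, padded with zeros. Place the network $\varphi_i(\cdot,0)$ and the time factor $f_i$ in the row with $t_{m-1}=\theta_i$, and set all other heads to zero. This gives the required representation.

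\emph{Construction of the basis.} We repeat the proof of~\eqref{eq:main} with two changes. We take the $\psi_l$ to be neural. We also replace $R_l$ by a sum of at most $3^l-1$ neural atoms within distance $\min_{1\le N<3^l}\varepsilon_N$ of it. This gives the error bound. By Proposition~\ref{prop:GS}(c), and because $\mathsf F$ and $\mathsf V$ are vector spaces, all elements of the resulting basis are neural.

For the last assertion, take $\varepsilon_N=\ee^{-N}$ and use Corollary~\ref{cor:compressible}. Necessity follows because every NeuralChaos process with at most $N$ active heads lies in $\Sigma_N$.\qed

\end{document}
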